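# Truthful Common Ground: On the Price of Asking for a Single Consensus Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

Blair et al. model consensus as the interval of a one-dimensional opinion space that maximizes salience-weighted net agreement, and show that it is PAC learnable from honest approvals. We ask whether it can still be found when voters report strategically. It cannot, and the obstacle is the low complexity that makes it learnable. With $n$ voters, a truthful rule that comes within $\epsilon$ per voter of the best *single* interval needs an output class of VC dimension $\Theta(\min\{n,1/\epsilon\})$, even if it is randomized and knows the issue distribution. For deterministic rules that output one interval we prove a veto theorem: every truthful unanimous rule stays inside the report of one fixed voter. Hence intersecting all reports is the only anonymous such rule, and the optimal approximation ratio is exactly $n-1$. Randomization helps substantially. We give a truthful single-interval rule with ratio below $1.58$, where random dictatorship approaches $2$, and a two-interval rule with ratio below $1.18$.

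## 1 Introduction

Online deliberation platforms summarize many approval votes as an area of common ground. Blair et al. [2026] formalize this task on a line. Each voter approves an interval, a distribution records how salient each issue is, and the platform seeks the interval with the largest expected excess of approvals over disapprovals. They prove that Empirical Risk Minimization (ERM) approaches this optimum as more issues are sampled.

Their guarantee treats approvals as data. However, a published consensus can influence decisions, so participants have a stake in it. The objective itself suggests what that stake is. It is a sum of one term per voter, which counts the included issues she approves minus the included issues she rejects.

We ask how much net agreement a platform can guarantee if no voter may gain, as measured by her own term, from misreporting. If arbitrary sets may be published, nothing is lost: a majority vote on each issue is truthful and at least as good as every interval. The conflict therefore comes entirely from asking for a *simple* summary, and we determine its size.

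We contribute the following:

- **A tight trade-off between simplicity and truthfulness.** With outputs made of $K$ intervals and sufficiently many voters, the optimal loss per voter against the best single interval is $\Theta(1/K)$. No other output class of comparable VC dimension does better (Theorem 4.3).
- **A veto theorem.** Every deterministic, truthful, unanimous single-interval rule lets some fixed voter veto every issue (Theorem 4.5). We assume neither continuity nor anonymity.
- **Truthful randomized rules** with approximation ratios below $1.58$ for one interval and below $1.18$ for two (Section 3).

### 1.1 A Concrete Example

Three residents discuss parking policy along a spectrum $[0,1]$ with uniform salience. Ann approves $[0,0.2]$, Bo approves everything, and Cy approves $[0.7,1]$. Net agreement is $+1$ on Ann's and Cy's intervals and $-1$ between them. The optimal interval is Cy's, which is worth $-0.3$ to Ann.

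If Ann instead reports $[0,0.35]$, that interval becomes optimal, and it is worth $0.2-0.15=0.05$ to her.

Taking the median of the left endpoints and the median of the right endpoints does not solve the problem. That rule selects $[0,1]$, worth $-0.6$ to Ann, and she gains by copying Cy's report.

## 2 Problem Definition

There are $n\ge2$ voters with approval intervals $I_1,\dots,I_n$, and an atomless issue distribution $P$. After relabelling each issue by its quantile, $P$ is Lebesgue measure $|\cdot|$ on $\Omega=[0,1]$. We identify sets that differ by a null set, so a degenerate interval $[a,a]$ is the empty interval $\emptyset$. Two sets *overlap* if their intersection has positive measure. We write $d(A,X)=|A\triangle X|$, and call a union of at most $K$ intervals a *$K$-region*.

As in Blair et al., an interval $A$ has labels $L_A=2\cdot\mathbf 1_A-1$, and the combined label function is $l=\sum_c L_{I_c}$.

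**Definition 2.1 (Individual Utility).** A voter who approves $A$ values a region $X$ at
$$u_A(X)=\int_X L_A=2|A\cap X|-|X|=|A|-d(A,X).$$

**Definition 2.2 (Truthful Rule).** A *rule* maps $n$ reported intervals to a possibly random measurable set. It is *truthful* if, whatever the others report, each voter maximizes her expected utility by reporting her own interval. It is *unanimous* if it outputs $A$ when everyone reports $A$. It is *anonymous* if it is invariant under permuting the voters.

Sampled issues count as part of a rule's randomness. A query protocol in which honest answering is a dominant strategy therefore induces a truthful rule.

**Lemma 2.3 (Blocs).** *Let $f$ be truthful.*

*(a) Voters who share the same interval cannot gain by misreporting jointly.*

*(b) If $f$ is deterministic and outputs an interval $X$, it still outputs $X$ after any set of voters switch their reports to $X$.*

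*Proof.* Change the reports one at a time. In (a), no step raises the common utility. In (b), a voter whose interval is $X$ could obtain her unique best outcome $X$ with the old report, so she obtains it by reporting $X$. ∎

### 2.1 Objective Function: Regret and Ratio

The objective of Blair et al. is $\Phi(X)=\int_X l=\sum_c u_{I_c}(X)$. Let $I^*$ be an interval that maximizes it. Equivalently, $I^*$ minimizes the total disagreement
$$\Psi(X)=\sum_c d(I_c,X)=\sum_c|I_c|-\Phi(X).$$

**Definition 2.4 (Regret and Ratio).** The *regret* of a rule with output $X$ is the supremum over profiles of $(\Phi(I^*)-\mathbb E\,\Phi(X))/n$. Its *ratio* is the least $\rho$ such that $\mathbb E\,\Psi(X)\le\rho\,\Psi(I^*)$ on every profile.

The benchmark is always the best single interval, even for rules that output more complicated regions.

## 3 Algorithms for Truthful Region Selection

Our first rule softens the majority vote on each issue until the result can be rounded to $K$ intervals. The rounding is a form of systematic sampling [Madow, 1949]. Here we treat reported intervals as half-open, $[a,b)$.

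> **Algorithm 1: Ramp rule with $K$ intervals**
>
> 1. For $x\in\mathbb R$, let $p(x)$ be $\frac12+\frac{K\,l(x)}{2n}$, clipped to $[0,1]$.
> 2. Let $p^+(x)$ and $p^-(x)$ be the total sizes of the upward and downward jumps of $p$ at points at most $x$.
> 3. Draw $\tau$ uniformly from $(0,1]$.
> 4. Return $\bigcup_{k=0}^{K-1}\{x: p^-(x)<\tau+k\le p^+(x)\}$.

**Proposition 3.1.** *Algorithm 1 is truthful and outputs a $K$-region. Its regret is at most $1/(8K)$, and is zero when $K\ge n$. Its ratio is at most $\rho_K=2K-2\sqrt{K^2-K}=1+O(1/K)$. In particular, $\rho_2<1.18$.*

*Proof.* Each set in step 4 is an interval because $p^+$ and $p^-$ are nondecreasing. The upward jumps of $l$ total at most $2n$, so $p^+\le K$. Also $p^+-p^-=p\le1$. Hence $x$ is included with probability exactly $p(x)$. This probability depends only on the votes at $x$ and is nondecreasing in each of them, which gives truthfulness.

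Compare the output with the majority set $\{l>0\}$, which is at least as good as $I^*$. At a point with $v=|l(x)|/n$, the expected loss per voter is $v(1-Kv)_+/2\le1/(8K)$. The loss vanishes if $K\ge n$, since $l$ is an integer.

For $v\le1/K$, the disagreement per voter is $(1-v)/2$ for the majority set and $(1-Kv^2)/2$ for the rule. Finally, $1-Kv^2\le\rho_K(1-v)$, because $Kv^2-\rho_Kv+\rho_K-1$ has discriminant zero. ∎

The same order of regret is available deterministically.

**Proposition 3.2.** *Some deterministic truthful rule outputs a $K$-region and has regret at most $1/K$.*

*Proof.* Cut $\Omega$ into $2K$ equal cells. Round each report to the union of the cells of which it covers more than half, and output the cells chosen by a strict majority. The result is a $K$-region. Utility is additive over cells, so the rule is truthful.

Rounding moves each report by at most $1/(2K)$ in $d$, so it changes $\Psi/n$ by at most $1/(2K)$ for every region. The output minimizes disagreement with the rounded reports, which gives the bound. ∎

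For $K=1$, Algorithm 1 includes each issue with the same probability as random dictatorship, whose ratio is $2-2/n$. To do better, we take the majority of three random voters and repair it if it is not an interval.

The set $M$ approved by at least two of three intervals is the union of their pairwise intersections. It is an interval if at most one pair overlaps. It is also an interval if all pairs overlap, since the three then share a point. So if $M$ is not an interval, one wide report overlaps a left report and a right report that are separated by a gap.

In that case there are three consecutive nonempty intervals $B_1,B_2,B_3$, which we call *blocks*, where $B_2$ is the gap and $M=B_1\cup B_3$. The right voter is outvoted on $B_1$, the wide voter on $B_2$, and the left voter on $B_3$. Thus **each voter is outvoted on one block and breaks a tie between the other two voters on the remaining two blocks.**

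> **Algorithm 2: Harmonic triad**
>
> 1. Draw three voters uniformly with replacement, and compute their majority set $M$.
> 2. If $M$ is an interval, set $H=0$ and return $M$.
> 3. Otherwise set $H=\big(\sum_{k=1}^3 1/|B_k|\big)^{-1}$, and return $M\triangle B_k$ with probability $H/|B_k|$.

Each of the three possible repairs is an interval.

**Theorem 3.3 (One Interval, Randomized).** *Algorithm 2 is truthful and has ratio at most $(20+16\sqrt2)/27<1.58$.*

*Proof.* **Truthfulness.** By Lemma 2.3(a), applied to the three-voter rule, it suffices to consider a voter who fills one of the three seats. Let her interval be $A$, and let $M$ and $H$ refer to her truthful report. In expectation she loses $H$ on each of two blocks and gains $H$ on the third. Her expected utility is therefore $u_A(M)-H$.

We first show that every lottery over intervals, with inclusion probabilities $q(x)$, satisfies
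$$\int(\mathbf 1_M-q)^2\ge H.\tag{1}$$
This is trivial if $H=0$. Otherwise, for $x_k\in B_k$, every interval disagrees with $M$ on at least one of $x_1,x_2,x_3$. Averaging over these points and the lottery gives
$$\sum_k\frac1{|B_k|}\int_{B_k}|\mathbf 1_M-q|\ge1,$$
and Cauchy–Schwarz yields (1).

Now let a misreport produce $M'$, $H'$ and inclusion probabilities $q$. Put $e=|\mathbf 1_{M'}-q|$. Then $e$ vanishes outside the new blocks, integrates to $H'$ on each of them, and satisfies $\int e^2=H'$. Consider
$$\psi=L_A\cdot(\mathbf 1_M-q)-(\mathbf 1_M-q)^2 .$$

- Where the other two voters disagree, $M$ coincides with $A$, so $\psi=q(1-q)=e-e^2$.
- Where they agree, $M$ coincides with $M'$, so $\psi\ge-e-e^2$.

If $M'$ is an interval, then $e=0$ and $\psi\ge0$. Otherwise two new blocks are of the first kind and one is of the second, so
$$\int\psi\ge H'+H'-H'-\int e^2=0.$$
In both cases, by (1), the misreport gives her
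$$\int L_A\,q\le u_A(M)-\int(\mathbf 1_M-q)^2\le u_A(M)-H.$$

**Ratio.** Let $t(x)\le1/2$ be the fraction of all $n$ voters who are in the minority at $x$. Then $\Psi(I^*)\ge n\int t$. The triad sides with the minority with probability $3t^2-2t^3$, so
$$\mathbb E\,\Psi(M)=n\int\big[t+(1-2t)(3t^2-2t^3)\big].$$

Every interval disagrees with $M$ on at least one entire block, because an interval that overlaps $B_1$ and $B_3$ contains $B_2$. The repair thus raises any voter's expected disagreement by at most $H+H-H=H$.

By the harmonic–arithmetic mean inequality, $H\le\frac19\sum_k|B_k|$. The blocks lie in the set where the triad is split, which contains $x$ with probability $3t(1-t)$. Hence $\mathbb EH\le\frac13\int t(1-t)$, and the output $X$ satisfies
$$\mathbb E\,\Psi(X)\le n\int t\,\Big(\tfrac43+\tfrac83t-8t^2+4t^3\Big).$$
On $[0,1/2]$ the cubic is largest at $t=(2-\sqrt2)/3$, where it equals $(20+16\sqrt2)/27$. ∎

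### 3.1 Algorithmic Complexity

Algorithm 1 takes $O(n\log n+K)$ time. It uses only the order of the reported endpoints, so it needs no information about $P$.

Algorithm 2 takes constant time given the three block masses. When $P$ has full support, it can also be implemented exactly from samples. Draw pairs of issues until the two fall in different blocks, and flip the remaining block. Block $B_1$ is then flipped with probability proportional to $|B_2||B_3|$, and similarly for the others, as required.

## 4 Theoretical Analysis

We now prove lower bounds. They apply even to rules that know $P$.

Cut $\Omega$ into $m$ equal cells $C_1,\dots,C_m$ and assign disjoint blocs of voters to the cells. For $z\in\{0,1\}^m$, let bloc $i$ report $C_i$ if $z_i=1$ and $\emptyset$ otherwise. Keep all other reports fixed. Write $X(z)$ for the output, $F(z)=\mathbb E|X(z)|$, and $\mathbb E_t$ for expectation when the $z_i$ are independent with mean $t$.

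A bloc will reveal its cell only if at least half of the resulting growth of the output lies in that cell. An output that responds to these reports must therefore correlate with random labels.

**Lemma 4.1.** *For every truthful rule and $0<t<1$,*
$$\frac{d}{dt}\mathbb E_tF\le\min\Big\{2,\ \frac{2\,\Gamma(t)}{t(1-t)}\Big\},\qquad\text{where }\ \Gamma(t)=\mathbb E_t\sum_i(z_i-t)\,|X(z)\cap C_i|.$$

*Proof.* Let $G_i(z)=\mathbb E|X(z)\cap C_i|$, and let $\Delta_i$ denote the change when $z_i$ goes from $0$ to $1$. A bloc that approves $C_i$ has expected utility $2G_i-F$. Lemma 2.3(a) gives $\Delta_iF\le2\Delta_iG_i\le2/m$. Differentiating the product measure (the Margulis–Russo formula; see O'Donnell [2014]) gives
$$\frac d{dt}\mathbb E_tF=\sum_i\mathbb E_t\Delta_iF\le2\sum_i\mathbb E_t\Delta_iG_i\le2.$$
Conditioning on the other coordinates shows that $\mathbb E_t[(z_i-t)G_i]=t(1-t)\,\mathbb E_t\Delta_iG_i$, which gives the other bound. ∎

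Simple regions cannot correlate well with random labels. This is the property that underlies uniform convergence.

**Lemma 4.2.** *(a) If every output is a $K$-region, then $\Gamma(t)\le\sqrt{2Kt(1-t)/m}$.*

*(b) If the outputs lie in a class of VC dimension at most $V$, where $V\ge1$, then $\Gamma(t)\le c_0\sqrt{V/m}$ for an absolute constant $c_0$. The class may depend on the rule's randomness, including sampled issues, but not on the reports.*

The proof is in Appendix A.

**Theorem 4.3 (Price of Simplicity).** *Let $f$ be a truthful rule, possibly randomized.*

*(a) If $f$ outputs $K$-regions and $n\ge720K$, then its regret is at least $1/(6480K)$ and its ratio is at least $1+1/(3240K)$.*

*(b) There is an absolute constant $c_1$ such that, if the outputs lie in a class of VC dimension at most $V$, where $V\ge1$ and $n\ge c_1V$, then the regret is at least $1/(c_1V)$.*

*Proof.* We first choose $m$ so that
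$$F(\mathbf 1)-F(\mathbf 0)\le2/3.\tag{2}$$
In (a), take $m=180K$. By Lemmas 4.1 and 4.2,
$$F(\mathbf 1)-F(\mathbf 0)\le2\sqrt{\frac{2K}m}\int_0^1\frac{dt}{\sqrt{t(1-t)}}=\frac{2\pi}{\sqrt{90}}<\frac23.$$
In (b), use the bound $2$ for $t\notin[\frac1{16},\frac{15}{16}]$ and Lemma 4.2(b) elsewhere. This gives $F(\mathbf 1)-F(\mathbf 0)\le\frac14+35c_0\sqrt{V/m}$, so $m=\lceil(84c_0)^2\rceil V$ suffices. Put $c_1=36\lceil(84c_0)^2\rceil$. In both cases $n\ge4m$.

Let $s$ be the largest integer with $s\le n/(2m)$ and $s\equiv n\pmod 2$. Then $s\ge1$ and $3s\ge s+2>n/(2m)$. Give each bloc $s$ voters, let $(n-s)/2$ other voters report $\Omega$, and let the rest report $\emptyset$. There are enough voters because $ms\le n/2$.

At $z=\mathbf 0$ we have $l\equiv-s$, so $I^*=\emptyset$ and the rule loses $sF(\mathbf 0)$. At $z=\mathbf 1$ we have $l\equiv s$, so $I^*=\Omega$ and the rule loses $s(1-F(\mathbf 1))$. By (2), one of these losses is at least $s/6>n/(36m)$. This proves both regret bounds. The ratio bound follows because $\Psi(I^*)=(n-s)/2\le n/2$ on both profiles. ∎

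**Corollary 4.4.** *For $0<\epsilon<1/2$, the least VC dimension of an output class that admits a truthful rule with regret at most $\epsilon$ is $\Theta(\min\{n,1/\epsilon\})$.*

*Proof.* The class of $K$-regions has VC dimension $2K$, so Proposition 3.1 gives the upper bound. A rule whose class has dimension $0$ ignores the reports, and has regret at least $1/2$ when everyone reports $\emptyset$ or when everyone reports $\Omega$. For positive dimension, apply Theorem 4.3(b). ∎

A rule that is within $\epsilon$ per voter with probability $1-\delta$ has regret at most $\epsilon+2\delta$. Consequently, no fixed class of finite VC dimension supports truthful PAC learning of consensus for all population sizes, however many issues are sampled.

For deterministic single-interval rules, the restriction is much stronger.

**Theorem 4.5 (Veto).** *Let $f$ be a deterministic, truthful, unanimous rule that outputs intervals. There is a voter $i$ such that $f(I_1,\dots,I_n)\subseteq I_i$ on every profile.*

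*Proof.* (Sketch; the full proof is in Appendix B.) Split the voters into two blocs. If the second bloc can force the empty outcome against even one nonempty report of the first, then it can do so against every report. It can then also remove every issue it rejects.

Take a maximal coalition whose complement has this power. If two voters lay outside the coalition, each could add a short interval to the outcome on her own. We place these intervals at opposite ends of $\Omega$, with comparable lengths. A single interval cannot serve both voters, and we show that one of them then gains by exaggerating. ∎

**Corollary 4.6.** *Among deterministic truthful rules that output intervals:*

*(a) the only unanimous anonymous rule is $\bigcap_cI_c$;*

*(b) the optimal ratio is exactly $n-1$.*

*Proof.* The intersection decides each issue by a monotone vote, so it is truthful. Its ratio is at most $n-1$, because $k\le(n-1)\min\{k,n-k\}$ for an issue approved by $k<n$ voters.

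(a) By anonymity every voter has a veto, so the output lies in $Z=\bigcap_cI_c$. Replace the reports by $Z$ one at a time. All outputs lie in $Z$, so every voter values them by their length. By truthfulness no replacement increases the length. The last output is $Z$, and hence so is the first.

(b) A finite ratio implies unanimity. Let the veto voter report $\emptyset$ and everyone else report $\Omega$. The output has $\Psi=n-1$, while $\Psi(\Omega)=1$. ∎

**Remark 4.7.** Theorem 4.5 also holds if empty reports are forbidden. Extend such a rule by replacing each $\emptyset$ with $[0,1/k]$ and taking the limit of the outputs along a fixed free ultrafilter on $k$. The space of intervals is compact under $d$, and truthfulness and unanimity pass to the limit.

**Remark 4.8.** A truthful unanimous rule need not decide issue by issue. For two voters, output a subinterval of $I_1$ that contains $I_1\cap I_2$ and has length $\max\{|I_1\cap I_2|,\mu\}$, where $\mu=\min\{|I_1|,1/2\}$. Voter 2 gets a best subinterval of $I_1$ among those of length at least $\mu$. Voter 1 can only obtain subsets of $I_2$ or intervals of length at most $1/2$, and none of these beats her truthful outcome.

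## 5 Related Work

Blair et al. [2026] introduce the model and objective used here. They study sampling and queries with honest voters. Our lower bounds concern a separate source of error, which remains when the issue distribution is known.

Farfel and Conitzer [2011], Miller [2025] and Yu [2026] study strategyproof aggregation of intervals and obtain median-type rules under other preference models. Under the net agreement objective, a voter whose interval misses the outcome wants that outcome to be short, wherever it lies. This excludes the median, as Section 1.1 shows.

Nehring and Puppe [2007] show that on rich generalized single-peaked domains, onto strategyproof rules vote issue by issue. Our domain has only one preference for each ideal interval, as in the Hamming model of Dokow and Falik [2012], and Remark 4.8 shows that this conclusion fails here. Schummer and Vohra [2002] and Dokow et al. [2012] prove dictatorship and near-dictatorship theorems on cycles. The prefixes and suffixes of $\Omega$ form a cycle under $d$, but a rule may output intervals off this cycle, as the intersection does. Our veto proof uses option sets in the style of Barberà and Peleg [1990].

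Meir et al. [2011, 2012] study strategyproof classification with shared inputs, of which our problem is an instance. They give worst-case bounds for general concept classes, and the ratio $2-2/n$ for random dictatorship when each voter's labels belong to the class. Theorem 3.3 improves this ratio for intervals when $n\ge5$. Theorem 4.3 holds even when the rule may leave the benchmark class.

Daniely et al. [2015] use VC-type dimensions of a mechanism's range to prove hardness results for auctions. There, good approximation forces a rich range. Here a class of dimension two contains the benchmark, and it is truthfulness that forces a rich range.

Fain et al. [2017] analyze the median of three random voters on median graphs, and our formula for $\mathbb E\,\Psi(M)$ is that calculation. Three intervals need not have a median, which is why a repair is needed. Meir [2019] designs distance-dependent lotteries for three agents on a circle, and Escoffier et al. [2011] use inverse-distance probabilities to place many facilities. Deligkas et al. [2024] place an interval of fixed length to cover agents' intervals. In our problem the length is itself contested.

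## 6 Conclusion and Future Work

With honest voters, a single consensus interval can be learned to any accuracy. With many strategic voters, accuracy $\epsilon$ requires a summary made of $\Theta(1/\epsilon)$ intervals. A platform that insists on one interval, truthfulness and unanimity must either randomize or grant someone a veto. Several questions remain open.

**Constants**: We have not determined the optimal randomized ratio for one interval, and the constants in our $\Theta(1/K)$ bounds are far apart.

**Vetoes with Several Intervals**: Accepting the issues rejected by fewer than $K$ voters gives a truthful $K$-region rule in which any $K$ voters have a joint veto. We do not know whether every deterministic, truthful, unanimous $K$-region rule gives a veto to some $K$ voters.

**Higher Dimensions**: The argument for Theorem 4.3(b) only needs small approval regions that partition the space, together with the empty and full regions. The matching upper bound uses the order of the line.

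## A Proof of Lemma 4.2

Put $\xi_i=z_i-t$ and $\sigma^2=t(1-t)$.

**Part (a).** We cap the running sum of Kadane's maximum-subarray algorithm at a level $\lambda>0$, and bound the overflow by a second-moment argument familiar from queueing theory. Let $Q_0=0$, let $Q_i$ be $Q_{i-1}+\xi_i$ clipped to $[0,\lambda]$, and let $O_i=(Q_{i-1}+\xi_i-\lambda)_+$. Then
$$\xi_i\le Q_i-Q_{i-1}+O_i,\qquad Q_i^2+2\lambda O_i\le(Q_{i-1}+\xi_i)^2.$$
The variable $\xi_i$ is centred and independent of $Q_{i-1}$. Taking expectations in the second inequality and summing gives $\sum_i\mathbb E_tO_i\le m\sigma^2/(2\lambda)$.

Let $Q:\Omega\to[0,\lambda]$ interpolate the values $Q(i/m)=Q_i$ linearly. The integral of $Q'$ over any interval is at most $\lambda$. So every $K$-region $X$ satisfies
$$\sum_i\xi_i|X\cap C_i|\le\frac1m\int_XQ'+\frac1m\sum_iO_i\le\frac{K\lambda}m+\frac1m\sum_iO_i.$$
Thus $\Gamma(t)\le K\lambda/m+\sigma^2/(2\lambda)$. Take $\lambda=\sigma\sqrt{m/(2K)}$.

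**Part (b).** We use a standard consequence of Dudley's inequality and the covering-number bound for VC classes [Vershynin, 2018, Chapter 8]. If $\mathcal S$ is a family of subsets of $\{1,\dots,m\}$ of VC dimension at most $V$, where $V\ge1$, and $\xi_i\in[-1,1]$ are independent and centred, then
$$\mathbb E\max_{S\in\mathcal S}\sum_{i\in S}\xi_i\le c_0\sqrt{Vm}.$$
Condition on the rule's randomness, which is independent of $z$. For $y\in(0,1)$, apply this bound to the trace of the output class on the points $x_i(y)=(i-1+y)/m$. Then integrate over $y$, using
$$\sum_i\xi_i|X\cap C_i|=\frac1m\int_0^1\sum_i\xi_i\mathbf 1\{x_i(y)\in X\}\,dy.\qquad∎$$

## B Proof of Theorem 4.5

For a set $T$ of voters, let $h(A,B)=h_T(A,B)$ be the output when $T$ reports $A$ and all other voters report $B$. Lemma 2.3 and unanimity give three facts about $X=h(A,B)$.

- **(F1)** $X$ maximizes $u_A$ among the outcomes $h(\cdot,B)$, and maximizes $u_B$ among the outcomes $h(A,\cdot)$.
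- **(F2)** $h(X,B)=X$.
- **(F3)** $u_A(X)\ge u_A(B)$ and $u_B(X)\ge u_B(A)$, since either bloc can copy the other.

Recall that maximizing $u_A$ is the same as minimizing $d(A,\cdot)$. With $B=\emptyset$, (F3) reads
$$u_A(h(A,\emptyset))\ge0,\qquad|h(A,\emptyset)|\le|A|.\tag{3}$$
Say that $A$ is *blocked* if $h(A,\emptyset)=\emptyset$.

**Lemma B.1.** *If $A$ is blocked, then $h(A,B)=B$ for every interval $B\subseteq A$. Consequently, for any $A$ and $B$, if the outcome $X=h(A,B)$ is blocked then $X\subseteq B$.*

*Proof.* For $0\le t\le|B|$, let $B_t$ be the subinterval of $B$ with length $t$ and the same centre. Put $\delta(t)=d(B_t,h(A,B_t))$. By (F1), this is the distance from $B_t$ to the set of outcomes $h(A,\cdot)$. Hence $\delta$ is continuous, and $\delta(0)=0$.

Suppose $t<|B|$ and $\delta(t)>0$, and put $Y=h(A,B_t)$. By (F3), $|Y|\ge u_A(Y)\ge t>0$. The second bloc can obtain $\emptyset$, so $u_{B_t}(Y)\ge0$, and $Y$ overlaps $B_t$. As $Y\ne B_t$ and $|Y|\ge t$, the interval $Y$ extends past an endpoint of $B_t$.

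Increasing $t$ by a small $\eta$ reduces $d(B_t,Y)$ by $\eta/2$ at that endpoint, and adds at most $\eta/2$ at the other. So $\delta(t+\eta)\le\delta(t)$ for all small $\eta>0$. If $\delta(|B|)>0$, this fails at the last $t$ with $\delta(t)=\delta(|B|)/2$. Hence $\delta(|B|)=0$.

For the consequence, (F2) gives $h(X,B)=X$, while the first part gives $h(X,X\cap B)=X\cap B$. By (F1), $u_B(X)\ge u_B(X\cap B)$, which means $X\subseteq B$. ∎

**Lemma B.2.** *If some nonempty interval $J$ is blocked, then every interval is blocked.*

*Proof.* **Step 1: every closed interval $A$ inside the interior of $J$ is blocked.**

Suppose $X=h(A,\emptyset)$ is nonempty. By (3), $u_A(X)\ge0$, and by (F1), $u_J(X)\le u_J(\emptyset)=0$. So
$$|X\cap J|\le|X|/2\le|X\cap A|.$$
Thus $X$ overlaps $A$ and is not contained in $J$. It therefore overlaps $J\setminus A$, which contradicts $|X\cap J|\le|X\cap A|$.

Call a nonempty interval $B\subseteq J$ *deep* if its distance from each endpoint of $J$ is at least $2|B|$.

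**Step 2: if $B$ is deep, every outcome $h(\cdot,B)$ that overlaps $B$ is contained in $B$.**

Let $X$ be a counterexample. By Lemma B.1 it is not blocked, so by Step 1 it reaches an endpoint of $J$. It thus protrudes from $B$ by at least $2|B|$ on one side. Put $\beta=|B|/3$, and define an interval $A'$ as follows.

- If $|X\cap B|\le2\beta$, extend $X$ by $\beta$ into $B$.
- Otherwise, cut a piece of length $\beta$ off the protruding end of $X$.

In either case,
$$d(A',X)=\beta,\quad d(A',B)=d(X,B)-\beta,\quad|A'\cap B|>\beta,\quad|A'|>5\beta.$$
Let $X'=h(A',B)$. By (F1), $d(A',X')\le\beta$. So $X'$ overlaps $B$ and $|X'|>4\beta>|B|$, which makes $X'$ another counterexample. By (F3), $d(X',B)\le d(X,B)-\beta$. Repeating this indefinitely is impossible.

**Step 3: suppose $A$ is not blocked, and put $\mu=|h(A,\emptyset)|>0$. Then $h(A,\emptyset)$ does not overlap $J$, and $|h(A,B)|=\mu$ for every deep $B$.**

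Let $W(B)=u_B(h(A,B))$. By (F1), $W$ is continuous, every outcome $h(A,\cdot)$ has length at least $\mu$, and
$$W(B)\ge u_B(h(A,\emptyset))\ge-\mu.\tag{4}$$
For deep $B$, Step 2 leaves two cases.

- If $h(A,B)\subseteq B$, then $W(B)\ge\mu$.
- If $h(A,B)$ does not overlap $B$, then $W(B)=-|h(A,B)|\le-\mu$, and equality holds by (4).

Shrinking $B$ about its centre keeps it deep and takes $W(B)$ continuously to $W(\emptyset)=-\mu$. So the second case always holds. This gives $|h(A,B)|=\mu$ and equality throughout (4), so $h(A,\emptyset)$ does not overlap $B$. Every nonempty subinterval of $J$ contains a deep interval, so $h(A,\emptyset)$ does not overlap $J$.

**Step 4: every interval $A\supseteq J$ with $|A\setminus J|<|J|/10$ is blocked.**

Otherwise, Step 3 and (3) give $\mu\le2|A\setminus J|<|J|/5$. The middle fifth $B$ of $J$ is deep, so Step 3 and (F3) also give
$$\mu=|h(A,B)|\ge u_A(h(A,B))\ge u_A(B)=|J|/5,$$
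a contradiction.

Applying Step 4 finitely many times, each time with the enlarged interval as $J$, shows that $\Omega$ is blocked. Since $u_\Omega$ is length, (F1) now gives $|h(A,\emptyset)|\le|h(\Omega,\emptyset)|=0$ for every $A$. ∎

Call $T$ *weak* if every interval is blocked under $h_T$. By unanimity, the empty coalition is weak and the set of all voters is not.

**Lemma B.3.** *A maximal weak coalition omits exactly one voter.*

*Proof.* Let $T$ be maximal, and suppose it omits distinct voters $i$ and $j$. Let $g(B,C)$ be the output when $T$ reports $\Omega$, voter $i$ reports $B$, voter $j$ reports $C$, and everyone else reports $\emptyset$. Then $g(\emptyset,\emptyset)=\emptyset$.

A voter who approves nothing wants the shortest outcome, and every voter is free to report $\emptyset$. Truthfulness therefore gives, for $X=g(B,C)$,
$$|g(\emptyset,C)|\le|X|\le|g(\emptyset,C)|+2|X\cap B|,\tag{5}$$
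$$|g(B,\emptyset)|\le|X|\le|g(B,\emptyset)|+2|X\cap C|.\tag{6}$$

**Step 1: two distant intervals of comparable length.**

Let $h=h_{T\cup\{i\}}$. By maximality and Lemma B.2, no nonempty interval is blocked under $h$. Put $\gamma=1/100$ and $Y_0=h([0,\gamma],\emptyset)$. By (3), $Y_0$ overlaps $[0,\gamma]$ and $0<|Y_0|\le\gamma$.

Given $Y_k$, choose a subinterval $A_k\subseteq Y_k$ of length $\frac45|Y_k|$, and put $Y_{k+1}=h(A_k,\emptyset)$. By (F1), $d(A_k,Y_{k+1})\le\frac15|Y_k|$. Together with (3), this shows that $Y_{k+1}$ overlaps $Y_k$ and
$$\tfrac35|Y_k|\le|Y_{k+1}|\le\tfrac45|Y_k|.$$
The lengths sum to at most $5\gamma$, so every $Y_k$ lies in $[0,6\gamma]$.

Let $S_k=g(Y_k,\emptyset)$. If $T$ reported $Y_k$ instead of $\Omega$, the output would be $h(Y_k,\emptyset)=Y_k$, by (F2). Hence $|S_k|\ge|Y_k|$ by Lemma 2.3(a). By (5), $|S_k|\le2|S_k\cap Y_k|$. Therefore
$$|Y_k|\le|S_k|\le2|Y_k|,\qquad S_k\subseteq[0,8\gamma],$$
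and $g(S_k,\emptyset)=S_k$ by Lemma 2.3(b).

The same construction for voter $j$, at the other end of $\Omega$, gives arbitrarily short nonempty intervals $R\subseteq[1-8\gamma,1]$ with $g(\emptyset,R)=R$. Fix one with $|R|\le|Y_0|$. Take the first $k$ with $|Y_k|<|R|$, and put $S=S_k$. Then $\frac35|R|\le|S|<2|R|$.

We now have $g(S,\emptyset)=S$ and $g(\emptyset,R)=R$. Both intervals have length at most $0.02$, and they are at least $0.84$ apart. Exchanging the roles of $(i,S)$ and $(j,R)$ if necessary, we may assume
$$0<|R|\le|S|<2|R|.$$

**Step 2: a profitable misreport.**

Let $X=g(S,R)$. By (6), $|S|\le|X|\le0.06$. So $X$ is at distance more than $0.3$ from at least one of $S$ and $R$. If it is that far from $S$, then (5) gives $|X|\le|R|$, so $|S|=|R|$ and we can exchange roles again. We may thus assume that $X$ is at distance more than $0.3$ from $R$. By (6), $|X|=|S|$.

Choose an interval $B\subseteq X$ with
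$$\frac{|S|-|R|}2<|B|<\frac{|R|}2,$$
and let $Y=g(B,R)$. By (5), $|R|\le|Y|<2|R|\le0.04$. Also by (5), $|g(B,\emptyset)|\le2|B|<|Y|$. Inequality (6) then forces $Y$ to overlap $R$. Since $Y$ is short, it does not overlap $B$. Hence
$$u_B(Y)\le-|R|<2|B|-|S|=u_B(X).$$
When $j$ reports $R$, voter $i$ with interval $B$ gains by reporting $S$. This contradicts truthfulness. ∎

**Conclusion.** By Lemma B.3, there is a voter $i$ such that the set $T$ of all other voters is weak. Take any profile, with output $X$. By Lemma 2.3(b), $h_T(X,I_i)=X$. The interval $X$ is blocked because $T$ is weak, so Lemma B.1 gives $X\subseteq I_i$. ∎
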